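\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}{\operatorname{osc}}

\title{Least-Remainder Allocation Policies:\\ Three Sharp Orders of Accuracy for Almost Sure Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cowan and Katehakis gave two bandit policies whose pseudo-regret is almost surely $Cg(n)$ plus a remainder, for an arbitrarily slow function $g$. For one, the remainder is bounded, but all inferior bandits are sampled equally often. The other favors the better bandits, and its remainder is $O(\sqrt{g\ln\ln g})$. We ask how small the remainder can be, over all policies, when $C$ is a prescribed smooth function of the gaps between the means.

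The least remainder has order $\sqrt{g\ln\ln g}$ unless $C$ is non-decreasing and homogeneous of degree one. For homogeneous $C$ with positive partial derivatives it falls to order $\ln\ln g$, and it is bounded only if $C$ is linear. We find the exact constant in each of the three cases. The constants are attained on every instance with a unique best bandit and finite positive variances. No policy improves on them outside a null set of instances of any natural exponential family. We also prove that a bounded remainder forces piecewise linearity with no regularity assumed on $C$, and that the asymptotic regret variance of UCB and Thompson sampling is the least possible for their leading constant.
\end{abstract}

\noindent{\bf Keywords:} Multi-armed Bandits, Pseudo-Regret, Remainder Terms, Law of the Iterated Logarithm, Sequential Allocation

\section{Introduction and Summary}

A controller activates one of $K\ge2$ bandits in each period. The $k$th activation of bandit $i$ pays $X^i_k$. All rewards are independent, and those of bandit $i$ have a common unknown law with mean $\mu_i$ and variance $0<\sigma_i^2<\infty$. An \emph{instance} is a collection of such laws in which the largest mean $\mu^*$ is attained only once. Policies may be randomized.

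Put $d=K-1$. For the analysis we give the optimal bandit the label $K$ and number the others $1,\dots,d$ in their original order. Let $T^i(n)$ count the activations of bandit $i$ in the first $n$ periods, and let $\Delta_i=\mu^*-\mu_i$. With $T=(T^1,\dots,T^d)$ and $\Delta=(\Delta_1,\dots,\Delta_d)$, the pseudo-regret is
\[
\tilde R(n)=\ip{\Delta}{T(n)}.
\]
We write $S_\Delta$, $\Delta_{\min}$ and $\Delta_{\max}$ for the sum, the least and the greatest of the $d$ gaps. Throughout, $g$ is positive, increasing, unbounded, concave and differentiable on $[1,\infty)$, with $g(n)=o(n)$. In particular $g(n+1)-g(n)\to0$. We set
\[
L(x)=\ln\ln\max(x,e^e),\qquad \ell_n=L(g(n)),\qquad \phi_n=\sqrt{g(n)\,\ell_n}.
\]

Cowan and Katehakis \cite{CK} studied two policies. The $g$-Forcing policy keeps every count up to $g(n)$ and otherwise plays the largest sample mean. The $g$-Inflated Sample Mean ($g$-ISM) policy maximizes the sample mean plus $g(n)/T^i(n)$. They proved that, almost surely,
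\begin{align}
\text{$g$-Forcing:}\quad&\tilde R(n)=S_\Delta\,g(n)+O(1), &T^i(n)&\sim g(n),\label{eq:F}\\
\text{$g$-ISM:}\quad&\tilde R(n)=(K-1)\,g(n)+O(\phi_n), &T^i(n)&\sim g(n)/\Delta_i,\label{eq:I}
\end{align}
where the remainder estimate in \eqref{eq:I} assumes $g(n)=o(n^{2/3})$. They call the first policy democratic and the second meritocratic, and they describe indifference to the quality of a bandit as the cost of the tight control in \eqref{eq:F}.

Is that cost necessary? More generally, suppose that a leading constant $C(\Delta)$ is prescribed. \emph{How closely can any policy make its pseudo-regret follow $C(\Delta)g(n)$?} Our main result, Theorem \ref{thm:main}, gives the following answer.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Leading constant $C(\Delta)$ & Least remainder\\
\hline
arbitrary & $\sqrt{2V\,g(n)\ln\ln g(n)}$\\
homogeneous of degree one, positive partial derivatives & $\frac12(\lambda_+-\lambda_-)\ln\ln g(n)$\\
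linear, positive coefficients & $\frac12\Delta_{\max}$\\
\hline
\end{tabular}
\end{center}

\noindent Here $V$ is a weighted $\chi^2$ distance from $\nabla C$ to a simplex, and $\lambda_\pm$ are the extreme eigenvalues of a rescaled Hessian of $C$.

It follows that meritocracy does have a cost, but a very small one. Let $C$ be the geometric mean of the gaps. A policy can then keep the $g$-ISM proportions $T^i\propto1/\Delta_i$ and have a remainder of order $\ln\ln g$. For $K\ge3$ it cannot do better. The harmonic mean does the same for the UCB proportions $T^i\propto1/\Delta_i^2$.

The three orders arise as follows. To the controller, the remainder is the known function $x\mapsto\ip{x}{T}-gC(x)$, evaluated at the unknown point $\Delta$. She can locate that point to within about $\sqrt{\ell_n/g}$. The gradient $T-g\nabla C$ therefore causes an error of order $\phi_n$, unless she keeps $T$ close to $g\nabla C$. That allocation produces the prescribed regret only if $\ip{\Delta}{\nabla C}=C$, which is Euler's identity for homogeneous functions. The Hessian $-g\nabla^2C$ then causes an error of order $\ell_n$, and no choice of $T$ cancels it. If the Hessian vanishes too, only the jump due to a single activation is left.

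Theorem \ref{thm:dist} gives the corresponding lower bound in distribution. Theorem \ref{thm:rigid} treats bounded remainders without any smoothness assumption. Section \ref{sec:comp} finds the exact remainder of $g$-ISM and determines which sampling proportions allow a remainder of order $\ln\ln g$.

\section{Related Literature}

Forced sampling along sparse sequences goes back to Robbins \cite{Rob}. The least leading constant of the expected regret, among uniformly good policies, was found by Lai and Robbins \cite{LR} and by Burnetas and Katehakis \cite{BK}.

The closest work is \cite{CK}. Its Theorem 3 places the limit points of the $g$-Forcing remainder in $[0,S_\Delta]$. Its Theorem 5 places those of the $g$-ISM remainder, divided by $\phi_n$, in
\begin{equation}\label{eq:CKrange}
\Big[-3\sqrt2\sum_{i\le d}\frac{\sigma_i}{\sqrt{\Delta_i}},\ \ 2\sqrt2\sum_{i\le d}\frac{\sigma_i}{\sqrt{\Delta_i}}\Big].
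\end{equation}
Gupta, Sethi and Agrawal \cite{GSA} recently carried the forcing argument over to an empirical likelihood index. Fan and Glynn \cite{FG} proved strong laws and central limit theorems for the regret of UCB and Thompson sampling. Precise descriptions of UCB for small gaps appear in \cite{KZ,HKZ}. All of these results concern particular policies.

Lower bounds on variability that hold for all policies are known in other senses. Chen and Lu \cite{CL} and Wang, Ye and Zhong \cite{WYZ} relate worst-case regret to the worst-case variability of the counts. Simchi-Levi, Zheng and Zhu \cite{SZZ} relate expected regret to tail probabilities. We know of no earlier lower bound on the almost sure remainder that holds for all policies, and of no earlier appearance of the order $\ln\ln g$ in this problem.

Several of our tools are borrowed. Proving an efficiency bound for almost every parameter by averaging over a prior is the method of Le Cam \cite{LC}. The exceptional instances of Section \ref{sec:relax} imitate the example of Hodges reported there. Our two sampling targets adapt the cumulative and direct tracking rules of Garivier and Kaufmann \cite{GK}. The repeated refinement of a rough estimate of the counts follows \cite{CK}. Finally, the relation $T=g\nabla C$ has the form of Shephard's lemma \cite{Sh}, with gaps in the role of prices. The gradient condition in Theorem \ref{thm:prop} is the path independence condition for a Divisia index \cite{Hu}.

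\section{Main Theorems}

\begin{definition}
A \emph{profile} is a twice continuously differentiable function $C:(0,\infty)^d\to(0,\infty)$. The \emph{remainder} of a policy with respect to $C$ is
\[
r_n=\tilde R(n)-C(\Delta)\,g(n).
\]
We call $C$ \emph{homogeneous} if $C(u\Delta)=uC(\Delta)$ for all $u>0$.
\end{definition}

A policy can be tailored to any one instance, so lower bounds must allow exceptions. Fix the law of the optimal bandit. For each $i\le d$, fix a natural exponential family $e^{\vartheta x-\psi_i(\vartheta)}\nu_i(dx)$, with $\vartheta$ in an open interval and $\nu_i$ not a point mass. Examples are the Bernoulli laws, the Poisson laws, and the normal laws of a given variance. The resulting instances are indexed by $\Delta$ in an open set $\mathcal D\subset(0,\infty)^d$. A statement holds for \emph{almost every instance} if, for every such choice, it holds for Lebesgue almost every $\Delta\in\mathcal D$.

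\begin{definition}
Let $s_n>0$, and let $\kappa\ge0$ depend on the instance. The \emph{least remainder} of $C$ is $\kappa\cdot s_n$ if both of the following hold.

i) Some policy, depending only on $C$ and $g$, has $\limsup_n|r_n|/s_n\le\kappa$ a.s.\ for every instance.

ii) Every policy has $\limsup_n|r_n|/s_n\ge\kappa$ a.s.\ for almost every instance.
\end{definition}

\noindent{\bf Remark 1:} Part ii) includes policies that know the exponential families, the identity of the optimal bandit and its law. The policy in part i) knows none of these.

\medskip
Write $c=\nabla C(\Delta)$ and $H=\nabla^2C(\Delta)$, and define
\begin{equation}\label{eq:V}
\Sigma=\{t\in[0,\infty)^d:\ip{\Delta}{t}=C(\Delta)\},\qquad
J(t)=\sum_{i\le d}\sigma_i^2\,\frac{(t_i-c_i)^2}{t_i},\qquad V=\min_{t\in\Sigma}J(t).
\end{equation}
A term with $t_i=0$ is read as $0$ if $c_i=0$, and as $+\infty$ otherwise. Then $J$ is convex in $t$ and jointly lower semicontinuous in $(t,c,\sigma)$, so the minimum is attained. When all $c_i>0$, let $\lambda_-$ and $\lambda_+$ be the least and greatest eigenvalues of the matrix
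\begin{equation}\label{eq:M}
M=\Big(\frac{\sigma_i\sigma_jH_{ij}}{\sqrt{c_ic_j}}\Big)_{i,j\le d}.
\end{equation}
If $C$ is homogeneous, then $\ip{\Delta}{c}=C(\Delta)$ and $H\Delta=0$, so that $\lambda_-\le0\le\lambda_+$.

\begin{theorem}\label{thm:main}
Let $C$ be a profile.

a) The least remainder of $C$ is $\sqrt{2V}\cdot\phi_n$. The constant vanishes for all instances if and only if $C$ is homogeneous and non-decreasing in each coordinate.

b) If $C$ is homogeneous with positive partial derivatives, its least remainder is $\frac12(\lambda_+-\lambda_-)\cdot\ell_n$. The constant vanishes for all instances if and only if $C$ is linear.

c) If $C$ is linear with positive coefficients, its least remainder is $\frac12\Delta_{\max}\cdot1$.
\end{theorem}

The theorem follows from Propositions \ref{prop:upper} and \ref{prop:lower} below. For $K=2$ every homogeneous profile is linear, so the middle order requires at least three bandits.

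\subsection{A Class of Feedback Policies}

At time $n$, call a bandit with the largest sample mean the \emph{leader}. For each other bandit $i$, let $\hat\Delta_i$ be the difference between the leader's sample mean and its own, and let $\hat\sigma_i^2$ be its empirical variance. Any of these numbers that falls below $1/n$ is replaced by $1/n$. The estimated remainder is
\[
\hat r_n=\sum_{i\ne\text{leader}}\hat\Delta_i\,T^i(n)-C(\hat\Delta)\,g(n).
\]
A threshold $b_n$ decides when to explore, and targets $A_i(n)$ decide where.

\begin{tcolorbox}[colback=blue!1,arc=1pt]
\textbf{$(C,g)$-Feedback policy:} Activate each bandit once. At each time $n\ge K$, choose the bandit for period $n+1$ by the first rule that applies.
\begin{enumerate}
\item If $\min_{i\le K}T^i(n)<g(n)^{3/4}$, choose a bandit with the fewest activations.
\item If $\hat r_n<b_n$, choose a non-leader that minimizes $T^i(n)-A_i(n)$.
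\item Choose the leader.
\end{enumerate}
\end{tcolorbox}

\noindent\emph{Version I} applies to any profile. Let $\tau(m)$ be the minimizer of least norm in \eqref{eq:V}, computed from $\hat\Delta$ and $\hat\sigma$ at time $m$, and give the leader the coordinate $0$. Take
\[
A_i(n)=\sum_{m=K}^n\big(g(m)-g(m-1)\big)\tau_i(m),\qquad b_n=0.
\]
\emph{Version II} applies to homogeneous profiles with positive partial derivatives. Let $\hat\lambda_\pm$ be computed from \eqref{eq:M} with $\hat\Delta$ and $\hat\sigma$. Take
\[
A(n)=g(n)\nabla C(\hat\Delta),\qquad b_n=\tfrac12(\hat\lambda_++\hat\lambda_-)\,\ell_n-\tfrac12\max_i\hat\Delta_i .
\]

The next proposition is proved in Appendix \ref{apx:upper}.

\begin{proposition}\label{prop:upper}
For every instance, the following hold almost surely.

a) Version I has $\limsup_n|r_n|/\phi_n\le\sqrt{2V}$.

b) Version II has $T(n)/g(n)\to c$ and $\limsup_n|r_n|/\ell_n\le\frac12(\lambda_+-\lambda_-)$.

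c) If $C$ is also linear, Version II has $\limsup_n|r_n|\le\frac12\Delta_{\max}$.
\end{proposition}

\subsection{Bounds for Arbitrary Policies}

An arbitrary policy need not have limiting proportions, and it may adjust its counts to the data in any way. The following proposition, proved in Appendix \ref{apx:lower}, covers all such behavior. A \emph{box} is a product of $d$ compact intervals of positive length. For a symmetric matrix $Q$ put
\[
\osc Q=\max_{|z|\le1}z^\top Qz-\min_{|z|\le1}z^\top Qz,
\]
which vanishes only for $Q=0$.

\begin{proposition}\label{prop:lower}
Fix a policy, a number $\eta>0$, a box $B\subset\mathcal D$ and a continuous function $C$ on $B$. Suppose that $C$ has a second order Taylor expansion, with gradient $c$ and Hessian $H$, at almost every point. Then for almost every $\Delta\in B$, almost surely on the event $\{T(n)=O(g(n))\}$, the sequence $T(n)/g(n)$ has a limit point $t$ such that, with $t_i^\eta=\max(t_i,\eta)$,
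\begin{align}
\limsup_n\frac{|r_n|}{\phi_n}&\ge\sqrt{2J_\eta(t)},\qquad\text{where } J_\eta(t)=\sum_{i\le d}\sigma_i^2\,\frac{(t_i-c_i)^2}{t_i^\eta},\label{eq:low1}\\
\limsup_n\frac{|r_n|}{\ell_n}&\ge\frac12\osc\Big(\sigma_i\sigma_jH_{ij}\big/\sqrt{t^\eta_it^\eta_j}\Big)_{i,j\le d}.\label{eq:low2}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:upper} supplies the policies. For the lower bounds, cover $\mathcal D$ by countably many boxes and apply Proposition \ref{prop:lower} with $\eta=1,\frac12,\frac13,\dots$. We may restrict attention to outcomes with $r_n=O(\phi_n)$, since otherwise all three upper limits are infinite. On these outcomes $T(n)=O(g(n))$, and every limit point of $T(n)/g(n)$ lies in $\Sigma$.

a) The continuous functions $J_\eta$ increase to $J$ as $\eta\downarrow0$, and $\Sigma$ is compact. Hence $\min_\Sigma J_\eta\uparrow V$, and \eqref{eq:low1} gives the bound. Moreover $V=0$ exactly when $c\in\Sigma$, that is, when $c\ge0$ and Euler's identity holds at $\Delta$.

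b) We may assume $r_n=O(\ell_n)$. Then \eqref{eq:low1} forces $t=c$. For $\eta<\min_ic_i$, the right side of \eqref{eq:low2} is $\frac12\osc M=\frac12(\lambda_+-\lambda_-)$. It vanishes exactly when $H=0$.

c) We may assume $r_n=O(1)$. Again $t=c$, so a bandit with gap $\Delta_{\max}$ is activated infinitely often. Each such activation raises $r_n$ by $\Delta_{\max}-o(1)$.
\end{proof}

The same quantity $V$ bounds the fluctuations in distribution. The proof is in Appendix \ref{apx:lower}.

\begin{theorem}\label{thm:dist}
Let $C$ be a profile and $\xi$ a standard normal variable. For every policy and almost every instance,
\[
\liminf_n\PP\big(|r_n|\le y\sqrt{g(n)}\big)\le\PP\big(\sqrt V\,|\xi|\le y\big)\qquad\text{for all }y>0.
\]
In particular, if $r_n/\sqrt{g(n)}$ has a centered normal limit on such an instance, the variance of the limit is at least $V$.
\end{theorem}

\subsection{Policies with Bounded Remainder}

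The leading constant of a given policy is not known in advance to be smooth. For a bounded remainder, as in \eqref{eq:F}, no such assumption is needed.

\begin{theorem}\label{thm:rigid}
Suppose a policy has the property that, for every instance of normal bandits with unit variances, there is a constant $C$ with $\tilde R(n)=Cg(n)+O(1)$ almost surely. Fix the optimal bandit and its mean, and regard $C$ as a function of $\Delta$. Then there is a dense open subset of $(0,\infty)^d$ on each component of which $C$ is linear with positive coefficients.
\end{theorem}

Thus, locally, the constant is that of a weighted forcing policy, which samples bandit $i$ at a rate $a_ig(n)$ that ignores the gaps. The proof uses the following regularity result, established in Appendix \ref{apx:baire}.

\begin{proposition}\label{prop:baire}
Under the hypothesis of Theorem \ref{thm:rigid}, every box in $(0,\infty)^d$ contains a box on which $C$ has a Lipschitz gradient.
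\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Let $B$ be a box given by Proposition \ref{prop:baire}. By Rademacher's theorem, $C$ has a second order expansion almost everywhere in $B$, with Hessian equal to the weak derivative of $\nabla C$. Apply Proposition \ref{prop:lower} with $\eta=1$. The left sides of \eqref{eq:low1} and \eqref{eq:low2} vanish, so $c=t\ge0$ and $H=0$ almost everywhere. Hence $\nabla C$ equals a constant $a\ge0$ on $B$. Since $C(\Delta)=\ip{\Delta}{t}$, we obtain $C(\Delta)=\ip{a}{\Delta}$ on $B$.

Next, $T^i(n)\to\infty$ almost surely. Indeed, the event $\{\sup_nT^i(n)\le k\}$ involves only the first $k$ rewards of bandit $i$. If its probability were positive, it would remain positive after raising $\mu_i$ above $\mu^*$. In that instance the event entails linear regret, contrary to the hypothesis.

Suppose now that $a_i=0$. Fix the other gaps and draw $\Delta_i$ uniformly from the $i$th side of $B$. Given the history at time $n$, the law of $\Delta_i$ is a normal law of variance $1/T^i(n)$, conditioned on that side. Its center converges to an interior point, so its density is eventually at most $\sqrt{T^i(n)}$. Also $r_n-\Delta_iT^i(n)$ is a function of the history. The conditional probability of $|r_n|\le y$ is therefore eventually at most $2y/\sqrt{T^i(n)}$. So $|r_n|\to\infty$ in probability, a contradiction.

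The union of the interiors of all such boxes is the required set.
\end{proof}

\noindent{\bf Remark 2:} More than one linear piece can occur. Each time $g$ passes an integer, activate every bandit once and the bandit with the second largest sample mean once more. At all other times play the leader. This policy has $\tilde R(n)=(S_\Delta+\Delta_{\min})g(n)+O(1)$ on every instance.

\section{Comparison between Policies}\label{sec:comp}

Put $v_i=\sigma_i^2/\Delta_i$. We first replace the interval \eqref{eq:CKrange} by the exact one. The proof is in Appendix \ref{apx:ism}.

\begin{theorem}\label{thm:ism}
Let $C\equiv K-1$. If $g(n)^2/n=o(\phi_n)$, then on every instance the $g$-ISM policy has
\[
\limsup_n\ \pm\,\frac{r_n}{\phi_n}=\Big(2\sum_{i\le d}v_i\Big)^{1/2}\quad\text{a.s.}
\]
If instead $\phi_n=o(g(n)^2/n)$, then $r_n\sim-\big(g(n)^2/n\big)\sum_{i\le d}1/\Delta_i$ a.s.
\end{theorem}

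The exponent $2/3$ in the hypothesis of \cite{CK} therefore cannot be raised. The Feedback policies need no such restriction on $g$. For the profile $C\equiv K-1$, formula \eqref{eq:V} gives $V=(K-1)\min_iv_i$. So in the first case of Theorem \ref{thm:ism}, $g$-ISM has the least remainder when $K=2$. For $K\ge3$ it attains the constant $\sqrt{2V}$ only when all the $v_i$ are equal.

We now return to the cost of meritocracy. Let $p:(0,\infty)^d\to(0,\infty)^d$ be continuously differentiable. A policy \emph{has proportions $p$} if, on every instance, $T^i(n)/T^j(n)\to p_i(\Delta)/p_j(\Delta)$ a.s.\ for all $i,j\le d$.

\begin{theorem}\label{thm:prop}
The following are equivalent.

i) For some profile, a policy with proportions $p$ has $r_n=o(\phi_n)$ a.s.\ on every instance.

ii) For some profile, a policy with proportions $p$ has $r_n=O(\ell_n)$ a.s.\ on every instance.

iii) The vector field $p(\Delta)/\ip{\Delta}{p(\Delta)}$ is a gradient.

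\noindent The field is then $\nabla\ln C$, so the profile is unique up to a constant factor. If $K\ge3$ and $p_i=h(\Delta_i)$ for a single function $h$, the conditions hold exactly when $h(x)$ is proportional to a power $x^{-\alpha}$.
\end{theorem}

\begin{proof}
Assume i), and apply \eqref{eq:low1} to normal bandits. For almost every $\Delta$ it gives $c=t$, where $t\in\Sigma$ is proportional to $p$. Thus $\nabla C=Cp/\ip{\Delta}{p}$, and by continuity this holds everywhere. This proves iii).

Assume iii), and let $\ln C$ be a potential of the field. Then $C$ has positive partial derivatives and satisfies Euler's identity, so Proposition \ref{prop:upper}b) gives ii). Clearly ii) implies i).

If $p_i=h(\Delta_i)$, then for $i\ne j$
\[
\frac{\partial}{\partial\Delta_j}\,\frac{p_i}{\ip{\Delta}{p}}=-\frac{p_ip_j}{\ip{\Delta}{p}^2}\Big(1+\frac{\Delta_jh'(\Delta_j)}{h(\Delta_j)}\Big).
\]
This is symmetric in $i$ and $j$ for all $\Delta$ exactly when $xh'(x)/h(x)$ is constant.
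\end{proof}

For $p_i=\Delta_i^{-\alpha}$, the profile is a multiple of the power mean of order $1-\alpha$ of the gaps. The arithmetic, geometric and harmonic means thus correspond to the proportions of $g$-Forcing, $g$-ISM and UCB. With the weights $w_i=\Delta_ic_i/C$, which sum to one, differentiation gives
\[
M_{ij}=-\alpha\sqrt{v_iv_j}\,\big(\mathbf 1_{i=j}-\sqrt{w_iw_j}\big).
\]
The matrix in parentheses is an orthogonal projection of rank $d-1$. For $K\ge3$, the constant in Theorem \ref{thm:main}b) therefore lies between $\frac12|\alpha|\min_iv_i$ and $\frac12|\alpha|\max_iv_i$. It vanishes only in the democratic case $\alpha=0$.

For example, let $K=3$ and $g(n)=o(n^{2/3})$. The $g$-ISM policy and Version II with $C=2\sqrt{\Delta_1\Delta_2}$ sample in the same proportions. About their respective profiles, their remainders have the sizes
\[
\sqrt{2(v_1+v_2)\,g(n)\ln\ln g(n)}\qquad\text{and}\qquad\tfrac14(v_1+v_2)\ln\ln g(n).
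\]

Finally, take normal bandits with unit variances, $g(n)\sim\ln n$, and the Lai--Robbins constant $C=\sum_i2/\Delta_i$. Here $c_i=-2/\Delta_i^2$. We have $(t_i-c_i)^2/t_i\ge4|c_i|$, with equality at the point $t=-c$ of $\Sigma$. Hence
\[
V=\sum_{i\le d}8/\Delta_i^2 .
\]
This is the variance in the central limit theorems of \cite{FG} for UCB and Thompson sampling. By Theorem \ref{thm:dist}, no policy with the same centering has a smaller limiting variance on a set of gaps of positive measure.

\section{Relaxing Assumptions}\label{sec:relax}

The words ``almost every'' cannot be removed from the lower bounds. Fix a gap vector $\Delta^0$. In Version I, replace $\hat\Delta$ by $\Delta^0$ whenever $|\hat\Delta-\Delta^0|\le g(n)^{-1/4}$. If $\Delta\ne\Delta^0$, this happens finitely often, and the analysis is unchanged. If $\Delta=\Delta^0$, it happens at all large times by \eqref{eq:crude}. Then $\hat r_n=r_n$ eventually, and Lemma \ref{lem:feedback} gives a bounded remainder on that instance, whatever the profile.

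The lower bounds are local and keep the optimal law fixed. They therefore also apply to constants that depend on $\mu^*$, such as the Lai--Robbins constant for Bernoulli bandits.

Two cases are not settled here. We have not treated instances with several optimal bandits. Also, for a homogeneous non-decreasing profile with a vanishing partial derivative, Theorem \ref{thm:main}a) gives a remainder $o(\phi_n)$, but we have not determined its exact order.

\appendix

\section{Proof of Proposition \ref{prop:upper}}\label{apx:upper}

Let $W^i_k=\sum_{j\le k}(X^i_j-\mu_i)$, interpolated linearly in $k$. We use Strassen's theorem \cite{St} for independent random walks of finite variance. It states that almost surely, on every interval $[0,u_0]$, the functions
\[
u\mapsto\Big(\frac{W^i_{xu}}{\sigma_i\sqrt{2xL(x)}}\Big)_{i\le d}
\]
are relatively compact in the uniform norm as $x\to\infty$. Their limit points are exactly the absolutely continuous $F$ with $F(0)=0$ and $\int_0^{u_0}|F'|^2\le1$. Hence the following hold on a single event of probability one, along all sequences $x\to\infty$.

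\begin{itemize}
\item[(S1)] $W^i_x=O(\sqrt{xL(x)})$. This also holds for $i=K$.
\item[(S2)] If $k,k'=O(x)$ and $k-k'=o(x)$, then $W^i_k-W^i_{k'}=o(\sqrt{xL(x)})$.
\item[(S3)] If $k_i/x\to t_i\in[0,\infty)$ for each $i$, then every limit point of $\big(W^i_{k_i}/\sqrt{2xL(x)}\big)_{i\le d}$ has the form $(\sigma_i\sqrt{t_i}\,z_i)_{i\le d}$ with $|z|\le1$.
\end{itemize}

Fix an outcome in this event for which the empirical variances of the reward sequences also converge to $\sigma_i^2$. The rest of the argument is deterministic. Write $f=g^{3/4}$ and $C=C(\Delta)$.

\emph{The forcing rule.} Let $D(n)=f(n)-\min_{i\le K}T^i(n)$, and take $n$ so large that $f(n+K)-f(n)\le\frac12$. If $D\le0$ at one of the times $n,\dots,n+K-1$, then $D(n+K)\le\frac12$. Otherwise rule 1 is used $K$ times in a row and the least count rises, so $D(n+K)\le D(n)-\frac12$. It follows that $T^i(n)\ge f(n)-1$ for all $i\le K$ and all large $n$.

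Consequently the leader is eventually bandit $K$, and $\hat\Delta\to\Delta$ and $\hat\sigma\to\sigma$. For large $n$, the error $e(n)=\hat\Delta-\Delta$ satisfies, by (S1),
\begin{equation}\label{eq:crude}
e_i(n)=\frac{W^K_{T^K(n)}}{T^K(n)}-\frac{W^i_{T^i(n)}}{T^i(n)},\qquad |e(n)|^2=O\big(\ell_n/g(n)^{3/4}\big).
\end{equation}
Define
\begin{equation}\label{eq:Y}
Y_n=\hat r_n-r_n=\ip{e(n)}{T(n)}-g(n)\big(C(\Delta+e(n))-C(\Delta)\big),\qquad\theta_n=b_n-Y_n .
\end{equation}
The test in rule 2 is then $r_n<\theta_n$. Choose $n_0$ so that for $n\ge n_0$ the leader is $K$, all counts are at least $f(n)-1$, and
\begin{equation}\label{eq:n0}
f(n+1)-f(n)\le\tfrac12,\qquad S_\Delta\big(f(n+1)-f(n)\big)\le C\cdot\big(g(n+1)-g(n)\big)\le\tfrac12\Delta_{\min}.
\end{equation}

\begin{lemma}\label{lem:feedback}
For $n>n_0$ we have $|r_n|\le|r_{n_0}|+\max_{n_0\le m<n}|\theta_m|+3S_\Delta$. In particular, if $s_n\uparrow\infty$, then
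$\limsup_n|r_n|/s_n\le\limsup_n|\theta_n|/s_n$.
\end{lemma}

\begin{proof}
Let $n_0\le m<n$. A bandit that is chosen only through rule 1 at the times $m+1,\dots,n-1$ is chosen at most $f(n)-f(m+1)+2$ times there.

First let $m$ be the last time in $[n_0,n)$ at which rule 2 is used, or $m=n_0$ if there is none. The observation applies to every sub-optimal bandit. By \eqref{eq:n0}, $r_n\le r_{m+1}+2S_\Delta\le r_m+3S_\Delta$. Here either $r_m<\theta_m$ or $m=n_0$.

Now let $m$ be the last time in $[n_0,n)$ at which rule 3 is used, or $m=n_0$ if there is none. The observation applies to bandit $K$. Of the $k=n-m-1$ later choices, at least $k/2-2$ are therefore sub-optimal. By \eqref{eq:n0},
\[
r_n-r_{m+1}\ge\Delta_{\min}(k/2-2)-k\Delta_{\min}/2=-2\Delta_{\min}.
\]
Thus $r_n\ge r_m-3S_\Delta$, where either $r_m\ge\theta_m$ or $m=n_0$.
\end{proof}

\begin{lemma}\label{lem:track}
Let $s_n\uparrow\infty$. Suppose that $\ip{\Delta}{T(n)-A(n)}=o(s_n)$ and that, for each $i\le d$,
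\begin{equation}\label{eq:mono}
\max\Big\{f(n),\ \max_{n_0\le m\le n}A_i(m)\Big\}\le A_i(n)+o(s_n).
\end{equation}
Then $T(n)-A(n)=o(s_n)$.
\end{lemma}

\begin{proof}
Let $m<n$ be the last time at which bandit $i$ is chosen. Then $T^i(n)=T^i(m)+1$, and $m\to\infty$ with $n$. If rule 1 was used, $T^i(m)<f(n)$. If rule 2 was used,
\[
T^i(m)-A_i(m)=\min_{j\le d}\big(T^j(m)-A_j(m)\big)\le\ip{\Delta}{T(m)-A(m)}/S_\Delta=o(s_n).
\]
In both cases \eqref{eq:mono} gives $T^i(n)-A_i(n)\le o(s_n)$. These differences have a positively weighted sum that is $o(s_n)$, so each of them is $o(s_n)$.
\end{proof}

\emph{A first estimate.} In both versions $b_n=O(\ell_n)$. Since $e(n)\to0$ and $|T(n)|=O(g(n)+|r_n|)$, formula \eqref{eq:Y} gives $\theta_n=o(g(n)+|r_n|)$. Put $r_n^*=\max_{m\le n}|r_m|$. Lemma \ref{lem:feedback} yields $r^*_n=o(g(n)+r_n^*)$, and hence $r_n=o(g(n))$. Thus $T(n)=O(g(n))$ and $T^K(n)\sim n$.

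The function $L(x)/\sqrt x$ is decreasing and $g(n)=o(n)$, so $L(n)/n=o(\ell_n/g(n))$. By (S1) and \eqref{eq:crude},
\begin{equation}\label{eq:e}
e_i(n)=-W^i_{T^i(n)}\big/T^i(n)+o\big(\phi_n/g(n)\big).
\end{equation}

\emph{Part a).} Let $\Sigma^*$ be the set of minimizers in \eqref{eq:V}. It is compact and convex. The sequence $\tau(m)$ is bounded, and each of its limit points $t$ lies in $\Sigma$. Let $t'\in\Sigma$ have positive coordinates. A multiple $(1+o(1))t'$ is feasible in the problem that defines $\tau(m)$, so lower semicontinuity gives $J(t)\le J(t')$. By convexity, the infimum of $J(t')$ over such $t'$ is $V$. Hence $t\in\Sigma^*$.

So the distance from $\tau(m)$ to $\Sigma^*$ tends to zero. By convexity of $\Sigma^*$, the same is true of $A(n)/g(n)$. The targets are non-negative and non-decreasing, so Lemma \ref{lem:track} applies with $s_n=g(n)$. Therefore all limit points of $T(n)/g(n)$ lie in $\Sigma^*$.

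By \eqref{eq:crude}, $g(n)|e(n)|^2=o(\phi_n)$. Expanding \eqref{eq:Y} and using \eqref{eq:e},
\[
Y_n=\ip{e(n)}{T(n)-g(n)c}+o(\phi_n)=-\sum_{i\le d}\Big(1-\frac{c_i\,g(n)}{T^i(n)}\Big)W^i_{T^i(n)}+o(\phi_n).
\]
Every subsequence has a further one along which $T(n)/g(n)\to t\in\Sigma^*$ and the vector in (S3), with $x=g(n)$, converges. If $t_i=0$, then $c_i=0$ because $J(t)<\infty$, and the $i$th term is $o(\phi_n)$. So along this subsequence, by the Cauchy--Schwarz inequality,
\[
\frac{|Y_n|}{\phi_n}\to\sqrt2\,\Big|\sum_{i:\,t_i>0}\sigma_i\frac{t_i-c_i}{\sqrt{t_i}}\,z_i\Big|\le\sqrt{2J(t)}=\sqrt{2V}.
\]
Since $b_n=0$, Lemma \ref{lem:feedback} completes this part.

\emph{Part b).} Now $A(n)/g(n)\to c$, where $c$ has positive coordinates and $\ip{\Delta}{c}=C$. Lemma \ref{lem:track} with $s_n=g(n)$ gives $T(n)/g(n)\to c$. By \eqref{eq:e}, (S1) and (S2),
\begin{equation}\label{eq:e2}
g(n)e_i(n)=-W^i_{c_ig(n)}\big/c_i+o(\phi_n)=O(\phi_n).
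\end{equation}
Taylor's formula now gives
\begin{align}
Y_n&=\ip{e(n)}{T(n)-g(n)c}-\tfrac12g(n)\,e(n)^\top He(n)+o(\ell_n),\label{eq:Y2}\\
A(n)&=g(n)c+g(n)He(n)+o(\phi_n).\label{eq:A2}
\end{align}
By \eqref{eq:Y2}, $Y_n=o(\phi_n)$, and so $r_n=o(\phi_n)$ by Lemma \ref{lem:feedback}.

We apply Lemma \ref{lem:track} again, with $s_n=\phi_n$. Since $H\Delta=0$, formula \eqref{eq:A2} gives $\ip{\Delta}{T(n)-A(n)}=r_n+o(\phi_n)=o(\phi_n)$. Clearly $f(n)\le A_i(n)$ for large $n$. To check the rest of \eqref{eq:mono}, take any $m=m(n)\in[n_0,n]$ and pass to a subsequence along which $g(m)/g(n)$ converges. If the limit is less than $1$, then $A_i(m)\le A_i(n)$ eventually. If it equals $1$, then $g(m)e(m)-g(n)e(n)=o(\phi_n)$ by \eqref{eq:e2} and (S2). In that case \eqref{eq:A2} gives $A_i(m)\le A_i(n)+o(\phi_n)$.

The lemma therefore yields $T(n)-g(n)c=g(n)He(n)+o(\phi_n)$. Substituting in \eqref{eq:Y2},
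\[
Y_n=\tfrac12g(n)\,e(n)^\top He(n)+o(\ell_n).
\]
By \eqref{eq:e2} and (S3), every limit point of $Y_n/\ell_n$ equals $z^\top Mz$ for some $|z|\le1$, and so lies in $[\lambda_-,\lambda_+]$. The ratio $b_n/\ell_n$ converges to the midpoint of this interval. Hence $\limsup_n|\theta_n|/\ell_n\le\frac12(\lambda_+-\lambda_-)$, and Lemma \ref{lem:feedback} completes this part.

\emph{Part c).} Here $A(n)=g(n)c$ for $n\ge n_0$, and part b) gives $r_n=o(\ell_n)$. Lemma \ref{lem:track} with $s_n=\ell_n$ gives $T(n)-g(n)c=o(\ell_n)$. By \eqref{eq:e2}, $Y_n=\ip{e(n)}{T(n)-g(n)c}\to0$. Thus $\theta_n\to-\frac12\Delta_{\max}$.

Rule 1 is used only finitely often, and rules 2 and 3 are both used infinitely often. For large $n$, rule 2 increases the remainder and rule 3 decreases it. If $m<n$ is the last use of rule 2, then $r_n\le r_{m+1}\le\theta_m+\Delta_{\max}$. If $m<n$ is the last use of rule 3, then $r_n\ge r_{m+1}\ge\theta_m-o(1)$. Hence $\limsup_n|r_n|\le\frac12\Delta_{\max}$. \qed

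\section{Proofs of Proposition \ref{prop:lower} and Theorem \ref{thm:dist}}\label{apx:lower}

Draw $\Delta$ uniformly from the box $B$, run the policy, and let $\QQ$ be the joint law. By Fubini's theorem, an event of full $\QQ$-probability is almost sure for almost every $\Delta\in B$.

We condition on somewhat more than the controller sees. Put
\[
N_i=N_i(n)=\max\{T^i(n),\lceil\eta g(n)\rceil\}.
\]
Let $\GG_n$ be generated by the policy's randomization, all rewards of bandit $K$, the history up to time $n$, and the first $N_i(n)$ rewards of each bandit $i\le d$. These $\sigma$-fields increase with $n$.

Write $\bar X^i_k$ for the average of the first $k$ rewards of bandit $i$. Let $\tilde\Delta=\tilde\Delta(n)$ be the point of $B$ nearest to $(\mu^*-\bar X^i_{N_i})_{i\le d}$. Almost surely $\Delta$ is interior to $B$ and $\tilde\Delta\to\Delta$, so the projection is eventually inactive. Let $\sigma_i^2(\cdot)$ be the variance of the $i$th family as a function of its mean; it is smooth and positive. Define
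\[
\Lambda_n=\operatorname{diag}\Big(\frac{\sigma_i(\mu^*-\tilde\Delta_i)}{\sqrt{N_i}}\Big),\qquad U_n=\Lambda_n^{-1}(\Delta-\tilde\Delta),\qquad Z_n=\frac{U_n}{\sqrt{2\ell_n}}.
\]
Note that $g(n)\|\Lambda_n\|^2$ is bounded.

\begin{lemma}\label{lem:post}
Almost surely, the conditional density of $U_n$ given $\GG_n$ is $(1+o(1))(2\pi)^{-d/2}e^{-|u|^2/2}$, uniformly for $|u|\le2\sqrt{\ell_n}$.
\end{lemma}

\begin{proof}
The event $\{N_i(n)=k_i\text{ for all }i\le d\}$ involves only the first $k_i$ rewards of each bandit $i\le d$. So the sampling rule contributes no factor depending on $\Delta$ to the likelihood. For large $n$, the posterior density at $x\in B$ is therefore proportional to $\prod_i\exp\{-N_iI_i(\mu^*-\tilde\Delta_i,\,\mu^*-x_i)\}$, where
\[
I_i(a,b)=\int_a^b\frac{y-a}{\sigma_i^2(y)}\,dy
\]
is the Kullback--Leibler divergence of the $i$th family.

Substitute $x=\tilde\Delta+\Lambda_nu$. Then $N_iI_i=\frac12u_i^2+O(|u_i|^3/\sqrt{N_i})$, and the error is uniformly $o(1)$ for $|u|\le2\sqrt{\ell_n}$. All such $u$ correspond to points of $B$ when $n$ is large. Throughout $B$, $N_iI_i$ is at least a fixed positive multiple of $u_i^2$. By dominated convergence, the normalizing integral tends to $(2\pi)^{d/2}$.
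\end{proof}

The next lemma says that the normalized error returns arbitrarily close to any point of the unit ball, even when that point is selected from the data.

\begin{lemma}\label{lem:hit}
Let $z_n$ be $\GG_n$-measurable with $|z_n|\le1$. Then $\liminf_n|Z_n-z_n|=0$ almost surely on the event $\Omega_0=\{T(n)=O(g(n))\}$.
\end{lemma}

\begin{proof}
Let $n_k=\min\{n:g(n)\ge k!\}$, so that $g(n_k)\sim k!$ and $\ell_{n_k}\sim\ln k$. Fix $0<\delta<\frac12$. The ball of radius $\delta$ about $(1-2\delta)z_{n_k}$ lies within distance $3\delta$ of $z_{n_k}$ and within distance $1-\delta$ of the origin. In the coordinate $u$, its volume tends to infinity. By Lemma \ref{lem:post}, almost surely for all large $k$,
\begin{equation}\label{eq:hit}
\QQ\big(|Z_{n_k}-z_{n_k}|\le3\delta\mid\GG_{n_k}\big)\ge e^{-(1-\delta)^2\ell_{n_k}}\ge1/k .
\end{equation}

This event involves $\Delta$, so we replace it by one that is observed at time $n_{k+1}$. Put $m_k=\lceil\eta g(n_{k+1})\rceil$ and $\Delta^{(k)}=(\mu^*-\bar X^i_{m_k})_{i\le d}$. Define $Z_k'$ as $Z_{n_k}$, with $\Delta^{(k)}$ in place of $\Delta$. Then
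\[
E_k=\{|Z'_k-z_{n_k}|\le4\delta\}\in\GG_{n_{k+1}}.
\]
Let $F_k=\{|\Delta^{(k)}-\Delta|>g(n_k)^{-1/2}\}$. Fourth moments are bounded over $B$, so Markov's inequality gives $\QQ(F_k)=O(g(n_k)^2/m_k^2)=O(k^{-2})$. Hence, almost surely, only finitely many $F_k$ occur and $\sum_k\QQ(F_k\mid\GG_{n_k})<\infty$.

The event $G_k=\{\|\Lambda_{n_k}^{-1}\|\le\delta\phi_{n_k}\}$ belongs to $\GG_{n_k}$, and on $\Omega_0$ it holds for all large $k$. On $G_k\setminus F_k$ we have $|Z_k'-Z_{n_k}|\le\delta$. By \eqref{eq:hit}, almost surely on $\Omega_0$,
\[
\QQ(E_k\mid\GG_{n_k})\ge1/k-\QQ(F_k\mid\GG_{n_k})\quad\text{for all large }k,
\]
and so these conditional probabilities have an infinite sum. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $E_k$ occur. Thus $|Z_{n_k}-z_{n_k}|\le5\delta$ infinitely often. Let $\delta\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
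Extend $C$ continuously from $B$ to $\mathbb R^d$, and put
\[
r_n(x)=\ip{x}{T(n)}-g(n)C(x),\qquad\rho_n(z)=r_n\big(\tilde\Delta+\sqrt{2\ell_n}\,\Lambda_nz\big).
\]
The function $\rho_n$ is continuous and $\GG_n$-measurable, and $\rho_n(Z_n)=r_n$. Let $z_n$ be the lexicographically first maximizer of $|\rho_n|$ on the unit ball.

Fix an outcome in $\Omega_0$ for which the conclusion of Lemma \ref{lem:hit} holds and $C$ has a second order expansion at $\Delta$. Pass to a subsequence along which $Z_n-z_n\to0$ and $T(n)/g(n)\to t$. Then $N_i/g(n)\to t_i^\eta$. Expanding $C$ at $\Delta$ gives $\rho_n(z)=q_n(z)+o(\ell_n)$ uniformly for $|z|\le1$, where
\begin{gather*}
q_n(z)=r_n+\sqrt{2\ell_n}\,\ip{\beta_n}{z-Z_n}-\ell_n\,(z-Z_n)^\top M_n(z-Z_n),\\
\beta_n=\Lambda_n\big(T(n)-g(n)c\big),\qquad M_n=g(n)\,\Lambda_nH\Lambda_n .
\end{gather*}
Here $|\beta_n|^2/g(n)\to J_\eta(t)$, and $M_n$ converges to the matrix in \eqref{eq:low2}.

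Write $\|q\|=\max_{|z|\le1}|q(z)|$. The choice of $z_n$ gives $|q_n(z_n)|\ge\|q_n\|-o(\ell_n)$. Polynomials of degree at most two form a finite dimensional space, so the Lipschitz constant of $q_n$ on $\{|z|\le2\}$ is at most a fixed multiple of $\|q_n\|$. Therefore
\[
|r_n|=|q_n(Z_n)|\ge(1-o(1))\,\|q_n\|-o(\ell_n).
\]
The norm of $q_n$ is at least that of its odd part, and at least that of its even part. The odd part is $\sqrt{2\ell_n}\ip{\beta_n}{z}+O(\ell_n)$, so $\|q_n\|\ge\big(\sqrt{2J_\eta(t)}-o(1)\big)\phi_n$. The even part is a constant minus $\ell_nz^\top M_nz$, so $\|q_n\|\ge\frac12\ell_n\osc M_n$. These two bounds give \eqref{eq:low1} and \eqref{eq:low2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
Fix $y>0$. Put $\Psi(v)=\PP(\sqrt v\,|\xi|\le y)$ and $V_\eta=\min_\Sigma J_\eta$. We claim that almost surely
\begin{equation}\label{eq:claim}
\limsup_n\QQ\big(|r_n|\le y\sqrt{g(n)}\mid\GG_n\big)\le\Psi(V_\eta).
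\end{equation}
By Lemma \ref{lem:post}, the conditional probability differs by $o(1)$ from the standard normal measure of
\[
\big\{u:\ |r_n(\tilde\Delta+\Lambda_nu)|\le y\sqrt{g(n)}\big\}.
\]
Pass to a subsequence along which $T(n)/g(n)\to t\in[0,\infty]^d$. If $t\notin\Sigma$, then $|r_n(\tilde\Delta+\Lambda_nu)|/g(n)$ stays away from zero, uniformly for bounded $u$, and the measure tends to zero. If $t\in\Sigma$, then uniformly for bounded $u$,
\[
r_n(\tilde\Delta+\Lambda_nu)=r_n(\tilde\Delta)+\ip{\tilde\beta_n}{u}+O(1),\qquad\tilde\beta_n=\Lambda_n\big(T(n)-g(n)\nabla C(\tilde\Delta)\big),
\]
and $|\tilde\beta_n|^2/g(n)\to J_\eta(t)\ge V_\eta$. Among intervals of a given length, the one centered at the mean has the greatest normal probability. This proves \eqref{eq:claim}.

Take expectations in \eqref{eq:claim}, apply Fatou's lemma in both of its forms, and let $\eta\downarrow0$. This gives
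\[
\int_B\liminf_n\PP_\Delta\big(|r_n|\le y\sqrt{g(n)}\big)\,d\Delta\le\int_B\Psi(V)\,d\Delta .
\]
The box is arbitrary, so the integrands are ordered almost everywhere. This holds simultaneously for all rational $y$, and then for all $y$ by monotonicity and continuity.
\end{proof}

\section{Proof of Proposition \ref{prop:baire}}\label{apx:baire}

Fix a box $B_0$. By hypothesis, it is the union over integers $m\ge1$ of the sets
\[
D_m=\big\{\Delta\in B_0:\ C(\Delta)\le m,\ \ \PP_\Delta(|r_n|\le m\text{ for all }n)\ge0.9\big\}.
\]

We first show that $D_m$ is closed and that $C$ is continuous on it. Let $\Delta^j\in D_m$, with $\Delta^j\to\Delta$ and $C(\Delta^j)\to\gamma\in[0,m]$. The law of the first $N$ periods is continuous in $\Delta$ in total variation. So for all $N$ and all $\delta>0$,
\[
\PP_\Delta\big(|\tilde R(n)-\gamma g(n)|\le m+\delta\text{ for all }n\le N\big)\ge0.9 .
\]
Let $N\to\infty$ and $\delta\to0$. Since $g$ is unbounded, $\gamma=C(\Delta)$, and then $\Delta\in D_m$. This proves both assertions. By Baire's theorem, some $D_m$ contains a box $B$.

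Let $\underline x>0$ be the least coordinate of any point of $B$, and put $k_n=\lceil m(g(n)+1)/\underline x\rceil$. For $x\in B$, consider the event
\[
\mathcal A_x=\big\{|\ip{x}{T(n)}-g(n)C(x)|\le m\big\}.
\]
It has $\PP_x$-probability at least $0.9$. It implies $T^i(n)\le k_n$ for all $i\le d$, so it involves only the first $k_n$ rewards of each sub-optimal bandit.

Let $x$ and $x\pm h$ lie in $B$. If $|h|>0$ is small enough, we can choose $n$ with $\frac1{100}\le k_n|h|^2\le\frac1{25}$. By Pinsker's inequality, the laws of those rewards under $x$ and under $x\pm h$ differ by at most $\frac12\sqrt{k_n}\,|h|\le0.1$ in total variation. Hence $\PP_x(\mathcal A_{x\pm h})\ge0.8$, and the three events $\mathcal A_{x-h}$, $\mathcal A_x$, $\mathcal A_{x+h}$ have a common outcome. On that outcome the linear terms cancel in the second difference, and
\[
|C(x+h)-2C(x)+C(x-h)|\le4m/g(n)\le\Gamma|h|^2,
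\]
where $\Gamma$ does not depend on $x$ or $h$.

Shrink $B$ so that this bound holds whenever $x\pm h\in B$. The continuous functions $\frac\Gamma2|x|^2\pm C(x)$ are then midpoint convex, hence convex, on $B$. A function $C$ for which both are convex has a locally Lipschitz gradient in the interior of its domain \cite[Corollary 3.3.8]{CS}. Any box in the interior of $B$ now has the required property. \qed

\section{Proof of Theorem \ref{thm:ism}}\label{apx:ism}

By Propositions 2 and 3 of \cite{CK}, the $g$-ISM policy has $T^i(n)\sim g(n)/\Delta_i$ almost surely for each $i\le d$. Hence $T^K(n)\sim n$. Fix $i\le d$, and put $\gamma_n=g(n)^2/n$ and $\omega_n=W^i_{g(n)/\Delta_i}$.

As in \eqref{eq:e}, the index of bandit $K$ at time $m$ is $\mu^*+(1+o(1))g(m)/m+o(\phi_m/g(m))$. Subtract it from the index of bandit $i$ and multiply by $T^i(m)$. By (S2), the result is
\[
\zeta_m=g(m)-\Delta_iT^i(m)+\omega_m-(1+o(1))\gamma_m/\Delta_i+o(\phi_m).
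\]

Let $m<n$ be the last time at which bandit $i$ is chosen. Then $\zeta_m\ge0$ and $T^i(n)=T^i(m)+1$, so $g(m)\sim g(n)$. It follows that $\omega_m=\omega_n+o(\phi_n)$ and $\gamma_m\ge(1-o(1))\gamma_n$. Therefore
\begin{equation}\label{eq:ismup}
\Delta_iT^i(n)\le g(n)+\omega_n-\gamma_n/\Delta_i+o(\gamma_n+\phi_n).
\end{equation}

Now let $m<n$ be the last time at which bandit $K$ is chosen. Then $\zeta_m\le0$, and
\[
n-m=1+\sum_{j\le d}\big(T^j(n)-T^j(m)\big)=O(g(n))=o(n).
\]
By concavity, $g(n)-g(m)=O\big((n-m)g(n)/n\big)=o(g(n))$. The sum in the last display is therefore $o(g(n))$, and the same concavity bound improves to $g(n)-g(m)=o(\gamma_n)$. Also $\gamma_m\sim\gamma_n$ and $\omega_m=\omega_n+o(\phi_n)$. Since $T^i(n)\ge T^i(m)$, the reverse of \eqref{eq:ismup} holds as well.

Summing over $i$,
\[
r_n=\sum_{i\le d}W^i_{g(n)/\Delta_i}-\gamma_n\sum_{i\le d}\frac1{\Delta_i}+o(\gamma_n+\phi_n).
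\]
Apply Strassen's theorem along $x=g(n)$. No limit points are lost, because $g(n+1)/g(n)\to1$. The limit points of the first sum, divided by $\phi_n$, are thus the numbers $\sqrt2\sum_i\sqrt{v_i}\,z_i$ with $|z|\le1$. Their extremes are $\pm(2\sum_iv_i)^{1/2}$, and both assertions follow. \qed

\end{document}
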